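\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage[title]{appendix}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Err}{\mathcal{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Doubly-Stochastic Normalization is Robust to Heteroskedastic Noise\\ Larger than the Kernel Width, in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The doubly-stochastic normalization of the Gaussian kernel is known to withstand heteroskedastic noise in high dimension. Existing guarantees compare the noisy and clean affinities entry by entry, so they require the noise in every direction to be much smaller than the kernel width $\sqrt{\eps}$. We show that neither this requirement nor high dimensionality is needed. We consider points on a manifold, in any ambient dimension, corrupted by sub-Gaussian noise that varies smoothly along the manifold and is dominated by a covariance matrix $\Sigma$. We prove that the eigenvectors and powers of the doubly-stochastic matrix recover the eigenfunctions and heat semigroup of the clean data with error $\Vert\Sigma\Vert_2^{1/2}+\sqrt{\eps}$, up to a logarithm and a sampling term. The ratio of the noise to the kernel width affects only the number of samples required, through an explicit determinant. In particular, the result holds when the noisy affinities are far from the clean ones. Under a Poincar\'e inequality for the noise, we also prove that every delocalized leading eigenvector approximates a clean eigenfunction. In contrast, the row-stochastic, symmetric, and all diffusion-map normalizations are inconsistent in this setting, already for a circle in $\R^3$.
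\end{abstract}

\section{Introduction}
\subsection{Affinity matrices and their normalizations}
Many methods for analyzing points $y_1,\ldots,y_n\in\R^m$ start from the Gaussian kernel matrix
\begin{equation}
K_{i,j}=\exp(-\Vert y_i-y_j\Vert^2/\eps)\quad (i\neq j),\qquad K_{i,i}=0, \label{eq:K}
\end{equation}
which links points whose distance is comparable to the \textit{kernel width} $\sqrt\eps$. Let $D$ be the diagonal matrix of the row sums of $K$. The classical normalizations of $K$ are the \textit{row-stochastic} matrix $D^{-1}K$, the \textit{symmetric} matrix $D^{-1/2}KD^{-1/2}$, and the \textit{$\alpha$-normalizations} of diffusion maps~\cite{CL}, which divide each row of $D^{-\alpha}KD^{-\alpha}$ by its sum. These matrices are used mostly through their leading eigenvectors and their powers. For clean samples from a manifold, these approximate the eigenfunctions and the heat semigroup of a Laplacian~\cite{BN,CL,CW}.

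\subsection{The doubly-stochastic normalization}
Our subject is the matrix
\begin{equation}
W=\operatorname{diag}(\mathbf{w})\,K\operatorname{diag}(\mathbf{w}),\qquad \sum_{j=1}^n W_{i,j}=1\quad\text{for all } i. \label{eq:W}
\end{equation}
For $n\geq3$, exactly one positive vector $\mathbf{w}$ satisfies~\eqref{eq:W}; see Lemma~1 in~\cite{LCK}. If the points are drawn without noise from a density $q$ on a manifold, the continuum counterpart of $4(I-W)/\eps$ is the weighted Laplacian
\begin{equation}
L\varphi=-q^{-1}\operatorname{div}(q\nabla\varphi). \label{eq:L}
\end{equation}
This relation was established at the population level by Marshall and Coifman~\cite{MC}, spectrally on the flat torus by Wormell and Reich~\cite{WR}, and pointwise on closed manifolds, for an approximate scaling, by Cheng and Landa~\cite{ChL}. Agarwal et al.~\cite{AHMP} proved a population version for a fixed smooth density on Euclidean space.

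\subsection{Robustness to noise}
Suppose now that $y_i=x_i+\eta_i$, where the distribution of the noise $\eta_i$ changes from point to point. Following work on homoskedastic noise~\cite{EW}, Landa, Coifman, and Kluger~\cite{LCK} discovered that $W$ corrects for such noise in high dimension. They proved that if the noise covariances have norm $\mathcal{O}(1/m)$, then $W$ approaches its clean version at rate $m^{-1/2}$, for fixed $n$ and $\eps$. The reason is that the noise vectors become nearly orthogonal to each other and to the data, and hence act on $K$ by a diagonal scaling. They asked how the error depends on $n$ and on the covariances. They also observed numerically that the eigenvectors of $W$ are almost unaffected by noise whose magnitude varies along a circle.

Later guarantees rest on the same near-orthogonality. Landa and Cheng~\cite{LC} obtained entrywise bounds when $m$ grows as a power of $n$, with constants that depend on $\eps$. The error bound of Cheng and Landa~\cite{ChL} contains the largest inner product involving the noise, divided by $\eps^{3/2}$. In general dimension, Coifman and Lafon~\cite{CL} noted that diffusion maps tolerate noise smaller than the kernel width. Ageev and Aizenbud~\cite{AA} recently bounded the change in the spectrum of the unnormalized graph Laplacian in terms of the ratio of these two quantities. For larger noise, the usual remedy is to denoise the points first~\cite{GSY,AA}.

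Thus, the available guarantees for $W$ apply when the noise barely changes the affinities. They give no information when the noise exceeds the kernel width in even one direction, or when $\langle\eta_i,\eta_j\rangle$ is comparable to $\eps$.

\subsection{Contributions}
We show that the robustness of $W$ continues in both of these regimes. Theorem~\ref{thm:main} in Section~\ref{sec:main} states that every eigenfunction of $L$ is recovered by eigenvectors of $W$ with the correct eigenvalue. The bound is non-asymptotic, explicit in $n$, $\eps$, and the noise covariance, and independent of $m$. Its bias term contains no negative power of $\eps$. This answers the question of~\cite{LCK}, for smoothly varying noise, at the level of eigenvectors and diffusion. Theorem~\ref{thm:converse} is a converse that excludes spurious eigenvectors unless they are localized.

The proofs, given in Appendices~\ref{app:main} and~\ref{app:converse}, use neither a comparison with the clean matrix nor an approximation of the scaling factors. They rely on a different mechanism, described in equations~\eqref{eq:cov}--\eqref{eq:green}. In Section~\ref{sec:examples} we apply the results to Gaussian noise and to noise drawn from a ball of varying radius. We also give a single example on which all the classical normalizations fail (Proposition~\ref{prop:fail}).

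\section{Main results}\label{sec:main}
Let $\M\subset\R^r$ be a fixed smooth compact manifold of dimension $d\geq1$, with or without boundary, and regard $\R^r$ as a subspace of $\R^m$ for an arbitrary $m\geq r$. Let $q$ be a smooth positive probability density on $\M$. We denote the eigenvalues of $L$ by $0=\lambda_1\leq\lambda_2\leq\cdots$, using Neumann conditions if there is a boundary. The eigenfunctions $\varphi_k$ are orthonormal with respect to $q$. We observe
\begin{equation}
y_i=x_i+\eta(x_i,\xi_i),\qquad i=1,\ldots,n, \label{eq:model}
\end{equation}
where the pairs $(x_i,\xi_i)$ are i.i.d., $x_i$ has density $q$, and $\xi_i$ is independent of $x_i$. The variable $\xi_i$ may take values in any space. It can include, for instance, a random noise level, a batch label, or an outlier indicator.

We say that a random vector $X$ is \textit{dominated} by a positive semidefinite matrix $\Sigma$ if $\E e^{\langle u,X\rangle}\leq e^{u^T\Sigma u/2}$ for all $u$.

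\begin{assumption}\label{as:noise}
For every $\xi$, the map $x\mapsto\eta(x,\xi)$ is continuously differentiable. For every $x\in\M$ and unit tangent vector $v$ at $x$, both $\eta(x,\xi)$ and its derivative $\partial_v\eta(x,\xi)$ are dominated by $\Sigma$.
\end{assumption}

We equip $\R^n$ with the inner product $\langle g,h\rangle_n=n^{-1}\sum_i g_ih_i$ and its norm $\Vert\cdot\Vert_n$. Let $\bphi_k=[\varphi_k(x_1),\ldots,\varphi_k(x_n)]^T$ hold the values of $\varphi_k$ at the \textit{clean} points. Let $\widetilde\lambda_1\leq\cdots\leq\widetilde\lambda_n$ and $\psi_1,\ldots,\psi_n$ be the eigenvalues and orthonormal eigenvectors of $4(I-W)/\eps$, where $W$ is built from the \textit{noisy} points.

\begin{thm}[Recovery of the clean eigenfunctions]\label{thm:main}
Fix $\gamma\in(0,1)$. There exist a constant $A$, depending only on $\gamma$, and a constant $C$, depending only on $\gamma$, $\M$, and $q$, such that under Assumption~\ref{as:noise}, for all $n\geq3$, $m\geq r$, $\eps\in(0,1]$, and $k\geq1$,
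\begin{equation}
\E\sum_{j=1}^n\min\{1,|\widetilde\lambda_j-\lambda_k|^2\}\,\langle\bphi_k,\psi_j\rangle_n^2\leq C(1+\lambda_k)^C\,\Err, \label{eq:main}
\end{equation}
where
\begin{equation}
\Err=(\Vert\Sigma\Vert_2+\eps)\log^2n+\left(\frac{\D}{n^{1-\gamma}\eps^{d/2+2}}\right)^{1/4},\qquad \D=\det\left(I+\frac{A\Sigma^2}{\eps^2}\right)^{1/4}. \label{eq:R}
\end{equation}
\end{thm}

Two consequences explain the meaning of~\eqref{eq:main}. For $h\in(0,1]$, let $\Pi_{k,h}$ be the orthogonal projection onto the span of those $\psi_j$ for which $|\widetilde\lambda_j-\lambda_k|\leq h$. Then, for every $t>0$,
\begin{equation}
\E\Vert\bphi_k-\Pi_{k,h}\bphi_k\Vert_n^2\leq C_kh^{-2}\Err,\qquad \E\big\Vert W^{\lceil4t/\eps\rceil}\bphi_k-e^{-\lambda_kt}\bphi_k\big\Vert_n^2\leq C_{k,t}\Err. \label{eq:conseq}
\end{equation}
The first bound is immediate. The second holds because $(1-\eps\widetilde\lambda_j/4)^{\lceil4t/\eps\rceil}$ differs from $e^{-\lambda_kt}$ by at most $C_{k,t}(\min\{1,|\widetilde\lambda_j-\lambda_k|\}+\eps)$.

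Let us comment on the two terms of $\Err$. The first involves only the largest variance of the noise in a single direction. It does not involve the total magnitude $\operatorname{Tr}\{\Sigma\}$, and it does not grow as $\eps$ decreases. The second is a sampling error. For clean data, $\D=1$, and this term is small when $n^{1-\gamma}\gg\eps^{-d/2-2}$. Up to $\gamma$, this is the sample size required in~\cite{WR}. The noise multiplies the requirement by $\D$. If $m$ is fixed, $\D$ is comparable to $\prod_s(1+\sqrt{s/\eps})$, where $s$ runs over the eigenvalues of $\Sigma$. This is the number of kernel-sized cells in the noise ellipsoid. In any dimension, $\log\D\leq A\Vert\Sigma\Vert_F^2/(4\eps^2)$.

The mechanism behind Theorem~\ref{thm:main} consists of three identities. Regard the $i$'th row of $W$ as a probability distribution, and let $\Cov_i(f,g)=\sum_jW_{i,j}f_jg_j-(Wf)_i(Wg)_i$. Since $W$ is symmetric and its \textit{columns} sum to one,
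\begin{equation}
\En(f,g):=\frac2\eps\langle f,(I-W^2)g\rangle_n=\frac1n\sum_{i=1}^n\frac2\eps\Cov_i(f,g). \label{eq:cov}
\end{equation}
Next, let $G(y)=\sum_jp_j(y)g_j$, where $p_j(y)$ are probabilities proportional to $w_je^{-\Vert y-y_j\Vert^2/\eps}$. Since the kernel is Gaussian, for any positive factors $w_j$ the gradient of $G$ is a covariance:
\begin{equation}
\nabla G(y)=\frac2\eps\sum_jp_j(y)\,(g_j-G(y))\,y_j. \label{eq:grad0}
\end{equation}
Last, for each fixed $\xi$ we can apply Green's formula on $\M$ to $x\mapsto G(x+\eta(x,\xi))$. For an eigenpair $(\lambda,\varphi)$ of $L$ and a new observation $y=x+\eta(x,\xi)$, this gives
\begin{equation}
\E\big[\langle V,\nabla G(y)\rangle-\lambda\varphi(x)G(y)\big]=0,\qquad V=\nabla\varphi(x)+\partial_{\nabla\varphi(x)}\eta(x,\xi). \label{eq:green}
\end{equation}
Together, these identities suggest that $\En(f,g)\approx\lambda\langle f,g\rangle_n$ for all $g$, where $f$ is a smooth extension of $\varphi$ evaluated at the noisy points. The noise enters by tilting the direction $V$ slightly, and this effect is independent of $\eps$. The role of double stochasticity is to make the average in~\eqref{eq:cov} uniform over the sample, as the expectation in~\eqref{eq:green} requires.

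Formula~\eqref{eq:grad0} is standard in entropic optimal transport (see, e.g.,~\cite{CP}), and the population version of $I-W^2$ appears in the Hessian of the Sinkhorn divergence~\cite{LLMST}. The main difficulty here is that $G$ depends on the sample through the unknown factors $w_j$, so~\eqref{eq:green} cannot be applied to the sample directly. We resolve this by random subsampling, in the spirit of Maurey's empirical method~\cite{Pis}.

Theorem~\ref{thm:main} allows $W$ to have additional leading eigenvectors. This is unavoidable, since noise that takes two distant values splits the data into two copies of $\M$. The next condition excludes such a split.

\begin{assumption}\label{as:poincare}
For every $x\in\M$ and bounded smooth $F:\R^m\to\R$, the vector $\eta=\eta(x,\xi)$ satisfies $\operatorname{Var}\{F(\eta)\}\leq\E\Vert\Sigma^{1/2}\nabla F(\eta)\Vert^2$.
\end{assumption}

For an eigenvalue $\lambda$ of $L$, let $\mathcal{V}_\lambda=\operatorname{span}\{\bphi_k:\lambda_k=\lambda\}$. We write $\operatorname{dist}_n$ for the distance in $\Vert\cdot\Vert_n$, and $\mathcal{O}_p$ for order in probability.

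\begin{thm}[Absence of spurious eigenvectors]\label{thm:converse}
Let $n\to\infty$, where $m$, $\eps$, and the noise may depend on $n$. Suppose that Assumptions~\ref{as:noise} and~\ref{as:poincare} hold, that $\Vert\Sigma\Vert_2+\eps=\mathcal{O}(n^{-c})$ for some $c>0$, and that $B_n:=(n^{1-\gamma}\eps^{d/2+4}/\D)^{1/8}\geq1$.
\begin{enumerate}
\item[(i)] Fix $\Lambda,h>0$. With probability tending to one, for every $j$ with $\widetilde\lambda_j\leq\Lambda$ and $\Vert\psi_j\Vert_\infty\leq B_n$ there is an eigenvalue $\lambda$ of $L$ such that $|\widetilde\lambda_j-\lambda|+\operatorname{dist}_n(\psi_j,\mathcal{V}_\lambda)\leq h$.
\item[(ii)] If also $n\max_{i,j}W_{i,j}\leq B_n^2/4$ with probability tending to one, then for every fixed $k$,
\begin{equation}
|\widetilde\lambda_k-\lambda_k|+\operatorname{dist}_n(\psi_k,\mathcal{V}_{\lambda_k})=\mathcal{O}_p(\Err^{1/2}). \label{eq:full}
\end{equation}
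\end{enumerate}
\end{thm}

\begin{remark}[The size of the noise term]
Take the uniform density on the unit circle and noise $\mathcal{N}(0,\sigma^2I)$ with $\sigma\leq1$. Given all the data, the angle of $x_i$ has a von Mises distribution whose concentration is typically of order $\sigma^{-2}$. Hence every estimator of $\bphi_2$ has mean squared error at least a constant times $\sigma^2$. This is the order of the noise term in~\eqref{eq:R}, up to the logarithm.
\end{remark}

\begin{remark}[Regularity in $x$ cannot be dropped]\label{rem:reg}
Unlike the entrywise results of~\cite{LCK,LC}, Theorem~\ref{thm:main} restricts how the noise depends on $x$. To see why, let $x_i$ be uniform on $[0,1]$, and round it at random, without bias, to an adjacent point of a grid with spacing $\sigma$. This noise is dominated by $\sigma^2$. Suppose that $\sigma\to0$, $\sigma^2>10\eps\log n$, and $n\eps^{3/2}\to\infty$. The proof of Lemma~\ref{lem:spread} below, with the grid points as cells, shows that the entries of $W$ between distinct grid points sum to $\mathcal{O}(1/\sigma)=o(n\eps)$. Therefore, every $\bphi_k$ concentrates on eigenvalues $\widetilde\lambda_j=o(1)$, and the conclusion of the theorem fails.
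\end{remark}

\section{Examples}\label{sec:examples}
\subsection{Example 1: Correlated Gaussian noise with varying covariance}
Let $\eta=\Sigma^{1/2}B(x,\kappa)Z$, where $Z$ is a standard Gaussian vector, $\kappa$ is an arbitrary independent label, and the matrix $B$ and its unit derivatives in $x$ have norm at most $1$. Then Assumption~\ref{as:noise} holds with $\xi=(\kappa,Z)$. If $B$ does not depend on $\kappa$, Assumption~\ref{as:poincare} follows from the Gaussian Poincar\'e inequality.

In the regime $\Vert\Sigma\Vert_2=\mathcal{O}(1/m)$ of~\cite{LCK}, we have $\log\D=\mathcal{O}(1/(m\eps^2))$. If $m$ is proportional to $n$, then $\D$ is bounded for every width at which the clean sampling term is small, so the noise changes $\Err$ by at most a constant factor. The quantity $\D$ also stays bounded when $\eps$ is of order $m^{-1/2}$, although the factors $\exp(2\langle\eta_i,\eta_j\rangle/\eps)$ in the kernel then need not tend to $1$.

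One can also add to $\Sigma$ a fixed number $p$ of strong directions with variance $\sigma^2\gg\eps$. This is the concentrated noise excluded in~\cite{LCK}. It multiplies $\D$ by $\mathcal{O}((\sigma/\sqrt\eps)^p)$ and contributes $\sigma^2\log^2n$ to the first term of $\Err$.

\subsection{Example 2: Noise from a ball of varying radius}
The eigenvector experiment in Section~3.1.2 of~\cite{LCK} uses noise that is uniform in a ball whose radius depends on the clean point, with $m=500$. For small radii, the full spectral convergence holds for this model in any fixed dimension.

\begin{cor}\label{cor:ball}
Fix $m$ and $\rho\in C^1(\M)$, and let $\eta(x,\xi)=\sigma\rho(x)\xi$, where $\xi$ is uniform in the unit ball of $\R^m$. There exists $c_0>0$ such that if $\eps=n^{-c_1}$ with $0<c_1\leq c_0$, and $\sigma\leq n^{-c_2}$ for some $c_2>0$, then for every fixed $k$,
\[
|\widetilde\lambda_k-\lambda_k|+\operatorname{dist}_n(\psi_k,\mathcal{V}_{\lambda_k})=\mathcal{O}_p\big((\sigma+\sqrt\eps)\log n\big).
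\]
\end{cor}
The proof is in Appendix~\ref{app:ball}. No relation between $c_1$ and $c_2$ is imposed, so $\sigma/\sqrt\eps$ may tend to zero, to a constant, or to infinity.

\subsection{Example 3: Failure of the classical normalizations}
Let $x=[\cos\vartheta,\sin\vartheta,0]^T$ with $\vartheta$ uniform, and let
\begin{equation}
\eta(x,\xi)=\sqrt\eps\,(2+\cos\vartheta)\,\xi\,[0,0,1]^T,\qquad \Pr\{\xi=2\}=\tfrac13,\quad\Pr\{\xi=-1\}=\tfrac23,\qquad \eps=n^{-1/3}. \label{eq:circle}
\end{equation}
Here $\Sigma$ is a constant multiple of $\eps I$ and $\D$ is bounded, so $\Err\to0$ for $\gamma<1/6$. By~\eqref{eq:conseq}, the powers of $W$ converge to the heat semigroup of the circle. Without noise, the classical normalizations have this limit too, because the density is uniform.

\begin{prop}\label{prop:fail}
In the model~\eqref{eq:circle}, let $T$ be one of the following:
\begin{enumerate}
\item[(a)] the symmetric normalization of $K$;
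\item[(b)] the $\alpha$-normalization for a fixed $\alpha\in\R$ (which is row-stochastic normalization when $\alpha=0$);
\item[(c)] the result of a fixed number of symmetric normalizations followed by a row-stochastic one.
\end{enumerate}
Then there exists $k$ such that for every $t>0$ there is $c>0$ for which
\[
\Pr\Big\{\inf_{l\geq0}\Vert T^l\bphi_k-e^{-\lambda_kt}\bphi_k\Vert_n\geq c\Big\}\longrightarrow1.
\]
\end{prop}
The proof is in Appendix~\ref{app:fail}. Since the infimum is over all powers, the failure cannot be repaired by rescaling time. Case (c) is notable because $W$ is the limit of repeated symmetric normalizations (see~\cite{LCK}).

\section{Summary and discussion}
We showed that the doubly-stochastic normalization recovers the Laplacian of the clean data under heteroskedastic noise in any dimension, including noise that alters the individual affinities completely. The bias is governed by the largest directional variance of the noise. The size of the noise relative to the kernel width matters only for the number of samples. The classical normalizations do not share this property.

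Several questions remain. We do not claim that the sampling term in~\eqref{eq:R} is sharp, and we made no attempt to optimize the constant $A$. It would be useful to determine the exact sample size at which robustness is lost. Count data are not covered by Assumption~\ref{as:noise}, and Remark~\ref{rem:reg} suggests that for them the relevant comparison is between the kernel width and the lattice spacing. Finally, \eqref{eq:grad0} uses a common value of $\eps$ for all points, so kernels of variable width call for a new idea.

\begin{appendices}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We fix $k$ and omit it from $\lambda_k$, $\varphi_k$, and $\bphi_k$. The left-hand side of~\eqref{eq:main} is at most $1$, and $\Err\geq n^{-1/4}$. We may therefore assume that $\Err\leq1$ and $\log n\geq r$. Define
\[
\sigma=\Vert\Sigma\Vert_2^{1/2},\qquad\delta=(\sigma+\sqrt\eps)\log n,\qquad\chi=\D\,\eps^{-d/2}n^{3\gamma/4-1},\qquad\tau=\gamma/14400,\qquad A=81/\tau^2.
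\]
Since $\D\geq1$ and $\Err\leq1$, we have
\begin{equation}
\delta^2\leq2\Err,\qquad\D\leq n,\qquad n^{-1}\leq\chi\leq\eps^2,\qquad \chi^{1/4}\eps^{-1/2}\log n\leq C\Err. \label{eq:regime}
\end{equation}
The constants $C$, and those implicit in $\mathcal{O}(\cdot)$, depend on $\gamma$, $\M$, $q$, and at most polynomially on $\lambda$ and $\Vert\varphi\Vert_{C^2}$. Elliptic regularity bounds $\Vert\varphi\Vert_{C^2}$ by a polynomial in $\lambda$, which accounts for the factor $(1+\lambda_k)^C$ in~\eqref{eq:main}.

\subsection{Strong and weak directions of the noise}
Let $P_0$ be the orthogonal projection onto the eigenvectors of $\Sigma$ with eigenvalues larger than $\tau\eps$. Let $P$ project onto the sum of $\R^r$ and the range of $P_0$, and let $Q=I-P$. An eigenvalue $s$ of $\Sigma$ contributes the factor $(1+81u^2)^{1/4}$ to $\D$, where $u=s/(\tau\eps)$. This factor is at least $3\sqrt u$ if $u>1$, and at least $e^{u^2}$ if $u\leq1$. Hence
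\begin{equation}
\prod_{s>\tau\eps}3\sqrt{\frac s{\tau\eps}}\leq\D,\qquad\operatorname{rank}P_0\leq\log n,\qquad\Vert Q\Sigma Q\Vert_2\leq\tau\eps,\qquad\Vert Q\Sigma Q\Vert_F^2\leq\tau^2\eps^2\log n. \label{eq:spec}
\end{equation}
Write $y_i=z_i+\omega_i$, where $z_i=Py_i$ and $\omega_i=Qy_i=Q\eta(x_i,\xi_i)$. Fix a measurable orthonormal tangent frame $v_1(x),\ldots,v_d(x)$. Set $\eta_{i,0}=\eta(x_i,\xi_i)$, and $\eta_{i,\nu}=\partial_{v_\nu(x_i)}\eta(x_i,\xi_i)$ for $1\leq\nu\leq d$. For $i\neq j$, let $\Omega_{i,j}$ be the event that the following bounds hold for all $0\leq\nu\leq d$, and also with $i$ and $j$ exchanged:
\begin{align}
&\Vert P\eta_{i,\nu}\Vert\leq10\sigma\sqrt{\log n},\qquad|\langle\eta_{i,\nu},\omega_j\rangle|\leq62\tau\eps\log n,\qquad\Vert\Sigma^{1/2}\omega_i\Vert\leq10\eps\sqrt{\log n}, \label{eq:ev1}\\
&\Vert\Sigma^{-1/2}P_0\eta_{i,0}\Vert\leq10\sqrt{\log n},\qquad\Vert(P-P_0)\eta_{i,0}\Vert\leq10\sqrt{\tau\eps\log n}. \label{eq:ev2}
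\end{align}
The inverse is taken on the range of $P_0$. Let $\Omega=\bigcap_{i\neq j}\Omega_{i,j}$.

\begin{lem}\label{lem:events}
We have $\Pr\{\Omega_{i,j}^c\}\leq Cn^{-30}$. Moreover, each fixed moment of the three quantities in~\eqref{eq:ev1} is bounded by a constant.
\end{lem}
\begin{proof}
If $X$ is dominated by $\Sigma$, then for every matrix $B$ and $t>0$, the inequality of Hsu, Kakade, and Zhang~\cite{HKZ} implies
\[
\Pr\big\{\Vert BX\Vert^2>2\operatorname{Tr}\{B\Sigma B^T\}+3t\Vert B\Sigma B^T\Vert_2\big\}\leq e^{-t}.
\]
Taking $t=30\log n$, and using~\eqref{eq:spec} and $\operatorname{rank}(P-P_0)\leq r\leq\log n$, gives the four bounds on norms.

The vectors $X=Q\eta_{i,\nu}$ and $\omega_j$ are independent and dominated by $\Sigma'=Q\Sigma Q$. Let $Z$ be an independent standard Gaussian vector and $t=\pm1/(2\tau\eps)$. By~\eqref{eq:spec},
\[
\E e^{t\langle X,\omega_j\rangle}\leq\E e^{t^2X^T\Sigma'X/2}=\E e^{t\langle X,(\Sigma')^{1/2}Z\rangle}\leq\det(I-t^2(\Sigma')^2)^{-1/2}\leq e^{t^2\Vert\Sigma'\Vert_F^2}\leq n.
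\]
Markov's inequality gives the remaining bound. The moment bounds follow by integrating these tails, since $\delta\leq\sqrt2$.
\end{proof}

Now define
\[
H(y,y')=\exp\big(-\Vert Py-Py'\Vert^2/\eps+2\langle Qy,Qy'\rangle/\eps\big),\qquad a_i=w_ie^{-\Vert\omega_i\Vert^2/\eps},
\]
so that $W_{i,j}=a_ia_jH(y_i,y_j)$ for $i\neq j$. On $\Omega_{i,j}$,
\begin{equation}
n^{-\gamma/4}\leq H(y_i,y_j)\,e^{\Vert z_i-z_j\Vert^2/\eps}\leq n^{\gamma/4}. \label{eq:H}
\end{equation}
We call a pair $i\neq j$ \textit{near} if $\Vert z_i-z_j\Vert^2\leq10\eps\log n$, and \textit{far} otherwise. The next lemma contains everything we need to know about the scaling factors.

\begin{lem}\label{lem:spread}
On $\Omega$ there is a set $J$ of at most $Cn\chi$ indices such that $a_i\leq n^{\gamma/4}$ for $i\notin J$. Furthermore,
\[
\Vert W\Vert_F^2\leq Cn\chi,\qquad\sum_{(i,j)\ \mathrm{far}}W_{i,j}\leq Cn\chi.
\]
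\end{lem}
\begin{proof}
Let $\varrho=10\sqrt{\tau\eps\log n}$. By~\eqref{eq:ev2}, all the vectors $P_0\eta_{i,0}$ lie in an ellipsoid with semi-axes $10\sqrt{s\log n}>\varrho$, where $s$ runs over the eigenvalues above $\tau\eps$. Balls of radius $\varrho/2$ centered in this ellipsoid lie in its dilation by $3/2$. Comparing volumes and using~\eqref{eq:spec}, we see that the ellipsoid is covered by at most $\D$ balls of radius $\varrho$. The manifold is covered by $C\eps^{-d/2}$ such balls. Since $z_i=x_i+P_0\eta_{i,0}+(P-P_0)\eta_{i,0}$, we can partition the indices into $N\leq C\eps^{-d/2}\D$ cells, within each of which $\Vert z_i-z_j\Vert^2\leq36\varrho^2=(\gamma/4)\eps\log n$.

Let $J$ contain one index with the largest $a_i$ from each cell. For $i\in J$, the $i$'th row sum and~\eqref{eq:H} give
\[
1\geq n^{-\gamma/2}\sum_ja_ia_j\geq n^{-\gamma/2}\sum_ja_j^2,
\]
where $j$ runs over the other indices in the cell of $i$. Thus $a_j\leq n^{\gamma/4}$ for $j\notin J$, and $\sum_{j\notin J}a_j^2\leq Nn^{\gamma/2}$. Since $W_{i,j}\leq n^{\gamma/4}(a_i^2+a_j^2)/2$ and $W$ is doubly-stochastic,
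\[
\sum_{i,j\notin J}W_{i,j}^2\leq n^{\gamma/4}\sum_{i\notin J}a_i^2\leq Nn^{3\gamma/4}\leq Cn\chi.
\]
A far pair with $i,j\notin J$ has $W_{i,j}\leq n^{-9}$. Finally, the entries in the rows and columns indexed by $J$ sum to at most $2N$.
\end{proof}

\subsection{Subsampling}
Let $S$ be a random set, independent of the data, that contains each index independently with probability $\theta=\sqrt\chi$. We write $\E_S$ for the expectation over $S$ alone. For parameters $b\in[0,n]^S$ and $g\in[-1,1]^S$, define
\begin{equation}
p_j(y)=\frac{b_jH(y,y_j)}{n^{-3}+\sum_{l\in S}b_lH(y,y_l)},\qquad G(y)=\sum_{j\in S}p_j(y)g_j. \label{eq:G}
\end{equation}
Differentiating gives the following version of~\eqref{eq:grad0}:
\begin{equation}
\nabla G(y)=\frac2\eps\sum_{j\in S}p_j(y)\,(g_j-G(y))\,(y_j-Py). \label{eq:grad}
\end{equation}
By~\eqref{eq:H}, for all values of the parameters,
\begin{equation}
p_j(y_i)\leq n^{-5}\quad\text{on }\Omega_{i,j},\text{ if }(i,j)\text{ is far.} \label{eq:far}
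\end{equation}
The next two lemmas show that this family is rich enough to reproduce $W$, and small enough to obey a uniform law of large numbers.

\begin{lem}\label{lem:sub}
Fix data in $\Omega$. Set $b_j=a_j/\theta$ for $j\notin J$, and $b_j=0$ for $j\in J$. Then $b_j\leq n$, and for any numbers $u_{i,j}\in[-1,1]$ that do not depend on $S$,
\[
\E_S\,\frac1n\sum_{i\notin S}\Big|\sum_{j\in S}p_j(y_i)u_{i,j}-\sum_{j=1}^nW_{i,j}u_{i,j}\Big|\leq C\chi^{1/4}.
\]
\end{lem}
\begin{proof}
The bound on $b_j$ follows from $\theta\geq n^{-1/2}$. The indices $i\in J$ contribute at most $C\chi$. For $i\notin S\cup J$ we have $\sum_jp_j(y_i)u_{i,j}=X_i/Z_i$, where
\[
X_i=\theta^{-1}\sum_{j\in S\setminus J}W_{i,j}u_{i,j},\qquad Z_i=a_in^{-3}+\theta^{-1}\sum_{j\in S\setminus J}W_{i,j}.
\]
Since $|X_i|\leq Z_i$, the $i$'th summand in the lemma is at most $|Z_i-1|+|X_i-\sum_jW_{i,j}u_{i,j}|$. Computing means and variances, we find that its expectation given $i\notin S$ is at most
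\[
n^{-2}+2\sum_{j\in J}W_{i,j}+2\Big(\theta^{-1}\sum_jW_{i,j}^2\Big)^{1/2}.
\]
By Lemma~\ref{lem:spread} and the Cauchy--Schwarz inequality, the average of this over $i$ is at most $C(\chi+\sqrt{\chi/\theta})\leq C\chi^{1/4}$.
\end{proof}

Given $S$ and the pairs $(x_j,\xi_j)$, $j\in S$, the remaining pairs are i.i.d. We write $\E'$ for the expectation over one such pair, and $\Omega_i^S=\bigcap_{j\in S}\Omega_{i,j}$ for $i\notin S$.

\begin{lem}\label{lem:lln}
Let $F_\zeta(x,\xi)$ be functions determined by $S$ and the pairs indexed by $S$, where $\zeta$ ranges over a box with dimension at most $2|S|+\sqrt n$ and sides at most $n$. Let $B>0$ be a number with the following properties for $i\notin S$. On $\Omega_i^S$, the map $\zeta\mapsto F_\zeta(x_i,\xi_i)$ is bounded by $B$ and is $Bn^{10}$-Lipschitz in the maximum norm. In addition, $\E[\sup_\zeta F_\zeta(x_i,\xi_i)^2\mid S]\leq B^2n^{10}$. Then
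\[
\E\sup_\zeta\Big|\frac1n\sum_{i\notin S}\big(F_\zeta(x_i,\xi_i)-\E'F_\zeta\big)\Big|\leq CB\chi^{1/4}\sqrt{\log n}.
\]
\end{lem}
\begin{proof}
By Lemma~\ref{lem:events} and the Cauchy--Schwarz inequality, multiplying $F_\zeta(x_i,\xi_i)$ by the indicator of $\Omega_i^S$, also inside $\E'$, changes the left-hand side by at most $CBn^{5-29/2}$. We can then restrict $\zeta$ to a grid of spacing $n^{-11}$ at a cost of $2B/n$. The logarithm of the size of this grid is at most $C(|S|+\sqrt n)\log n$. Conditionally on $S$ and its pairs, the truncated summands are independent, centered, and bounded by $2B$. Hoeffding's inequality and the union bound show that the expected maximum over the grid is at most $CB\sqrt{(|S|+\sqrt n)\log n/n}$. The claim follows since $\E|S|=n\sqrt\chi\geq\sqrt n$.
\end{proof}

\subsection{Green's formula on the sample}
Extend $\varphi$ to a function $f$ on $\R^m$ that depends only on the coordinates in $\R^r$, has $\Vert f\Vert_{C^2}\leq C$, and satisfies $\nabla f=\nabla\varphi$ on $\M$. To do so, continue $\varphi$ slightly past the boundary, make it constant along the normals in a tubular neighborhood in $\R^r$, and apply a cutoff. Let $\mathbf{f}=[f(z_1),\ldots,f(z_n)]^T$.

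\begin{lem}\label{lem:green}
There is a random variable $\beta\geq0$ with $\E\beta\leq C\Err$ such that on $\Omega$, for all $g\in\R^n$,
\[
|\En(\mathbf{f},g)-\lambda\langle W\bphi,g\rangle_n|\leq C\delta\,\En(g,g)^{1/2}+\beta\Vert g\Vert_\infty.
\]
\end{lem}
\begin{proof}
By homogeneity, assume that $\Vert g\Vert_\infty=1$. Let $V_i=\nabla\varphi(x_i)+e_i$ be the vector from~\eqref{eq:green} at $(x_i,\xi_i)$. Here $e_i$ is a combination of $\eta_{i,1},\ldots,\eta_{i,d}$ with bounded coefficients. Since $\nabla\varphi(x_i)$ is in the range of $P$,
\[
\langle V_i,y_j-z_i\rangle=\langle\nabla f(x_i)+Pe_i,\,z_j-z_i\rangle+\langle e_i,\omega_j\rangle.
\]
For $i\neq j$, this quantity has bounded moments by Lemma~\ref{lem:events}, and it is bounded on $\Omega_{i,j}$. Let $U_{i,j}$ be equal to it for near pairs, and to zero otherwise. On $\Omega_{i,j}$ we have $\Vert\nabla f(x_i)+Pe_i-\nabla f(z_i)\Vert\leq C\sigma\sqrt{\log n}$. A Taylor expansion around $z_i$ and~\eqref{eq:ev1} therefore give, for near pairs,
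\begin{equation}
|U_{i,j}-(f(z_j)-f(z_i))|\leq C\delta\sqrt\eps,\qquad|U_{i,j}|\leq C\sqrt{\eps\log n}. \label{eq:U}
\end{equation}
Let $U_i=[U_{i,1},\ldots,U_{i,n}]^T$, and define
\[
t_i=\frac2\eps\Cov_i(U_i,g)-\lambda\varphi(x_i)(Wg)_i.
\]
By~\eqref{eq:U} and the Cauchy--Schwarz inequality, on $\Omega$,
\[
|\Cov_i(\mathbf{f}-U_i,g)|=\Big|\sum_jW_{i,j}\big(f(z_j)-f(z_i)-U_{i,j}\big)\big(g_j-(Wg)_i\big)\Big|\leq C\delta\sqrt{\eps\Cov_i(g,g)}+C\!\!\sum_{j:\,(i,j)\ \mathrm{far}}\!\!W_{i,j}.
\]
Averaging over $i$, and using~\eqref{eq:cov} and Lemma~\ref{lem:spread}, we obtain
\begin{equation}
\Big|\En(\mathbf{f},g)-\lambda\langle W\bphi,g\rangle_n-\frac1n\sum_it_i\Big|\leq C\delta\,\En(g,g)^{1/2}+C\chi/\eps. \label{eq:step1}
\end{equation}

It remains to bound the average of the $t_i$. For $G$ from~\eqref{eq:G} with arbitrary parameters $\zeta=(b,g)$, let
\[
F_\zeta(x,\xi)=\langle V,\nabla G(y)\rangle-\lambda\varphi(x)G(y),\qquad y=x+\eta(x,\xi).
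\]
By~\eqref{eq:grad}, $\sup_\zeta|F_\zeta(x_i,\xi_i)|\leq C+4\eps^{-1}\sum_{j\in S}|\langle V_i,y_j-z_i\rangle|$, whose second moment is at most $Cn^3$ for $i\notin S$. For fixed $\xi$, the first term of $F_\zeta$ is the derivative of $x\mapsto G(x+\eta(x,\xi))$ along $\nabla\varphi$. Green's formula and the independence of $x$ and $\xi$ thus give $\E'F_\zeta=0$. On $\Omega_i^S$, equations~\eqref{eq:grad} and~\eqref{eq:far} yield
\begin{equation}
F_\zeta(x_i,\xi_i)=\frac2\eps\Big(\sum_{j\in S}p_j(y_i)g_jU_{i,j}-G(y_i)\sum_{j\in S}p_j(y_i)U_{i,j}\Big)-\lambda\varphi(x_i)G(y_i)+\mathcal{O}(n^{-3}). \label{eq:F}
\end{equation}
By~\eqref{eq:U}, this is bounded by $B=C\sqrt{\log n/\eps}$. On the same event, $F_\zeta(x_i,\xi_i)$ is $Cn^6$-Lipschitz in $\zeta$, because $H(y_i,y_j)\leq n$ and the denominator in~\eqref{eq:G} is at least $n^{-3}$. Lemma~\ref{lem:lln} and~\eqref{eq:regime} now show that
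\[
\beta_0:=\E_S\sup_\zeta\Big|\frac1n\sum_{i\notin S}F_\zeta(x_i,\xi_i)\Big|\qquad\text{satisfies}\qquad\E\beta_0\leq C\chi^{1/4}\eps^{-1/2}\log n\leq C\Err.
\]

Last, fix data in $\Omega$, take $b$ from Lemma~\ref{lem:sub}, and restrict the given vector $g$ to $S$. We apply that lemma to $g_j$, $U_{i,j}$, and $g_jU_{i,j}$, after dividing the last two by $C\sqrt{\eps\log n}$. Comparing~\eqref{eq:F} with the definition of $t_i$ gives
\[
\E_S\frac1n\sum_{i\notin S}|F_\zeta(x_i,\xi_i)-t_i|\leq CB\chi^{1/4}.
\]
Also, $\E_Sn^{-1}\sum_{i\in S}|t_i|\leq CB\theta$. Hence $|n^{-1}\sum_it_i|\leq\beta_0+C\Err$, and this bound does not depend on $g$. Since $\chi/\eps\leq C\Err$, the lemma follows from~\eqref{eq:step1}.
\end{proof}

\subsection{Conclusion of the proof}
We work on $\Omega$, whose complement contributes at most $Cn^{-28}$ to~\eqref{eq:main}. By~\eqref{eq:ev1}, $\Vert\bphi-\mathbf{f}\Vert_n\leq C\delta$. By Jensen's inequality and Lemma~\ref{lem:spread},
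\[
\Vert W\mathbf{f}-\mathbf{f}\Vert_n^2\leq\frac1n\sum_{i,j}W_{i,j}(f(z_j)-f(z_i))^2\leq C(\eps\log n+\chi).
\]
Consequently,
\begin{equation}
\Vert\bphi-\mathbf{f}\Vert_n^2+\Vert\bphi-W\bphi\Vert_n^2\leq C\Err. \label{eq:onestep}
\end{equation}
Let $L_n=2(I-W^2)/\eps$ and $g=(1+\lambda)(I+L_n)^{-1}\bphi-\mathbf{f}$. The matrix $(I+L_n)^{-1}$ is a convex combination of powers of $W^2$, so $\Vert g\Vert_\infty\leq C$. Lemma~\ref{lem:green} gives
\begin{align*}
\Vert g\Vert_n^2+\En(g,g)&=\langle(1+\lambda)\bphi-\mathbf{f},g\rangle_n-\En(\mathbf{f},g)\\
&\leq\Vert\bphi-\mathbf{f}+\lambda(\bphi-W\bphi)\Vert_n\Vert g\Vert_n+C\delta\,\En(g,g)^{1/2}+C\beta.
\end{align*}
By Young's inequality and~\eqref{eq:onestep}, $\Vert g\Vert_n^2\leq C(\Err+\beta)$. The eigenvalue of $L_n$ at $\psi_j$ is $\ell_j=\widetilde\lambda_j(1-\eps\widetilde\lambda_j/8)$, and therefore
\begin{equation}
\sum_j\Big(\frac{\lambda-\ell_j}{1+\ell_j}\Big)^2\langle\bphi,\psi_j\rangle_n^2=\Vert g+\mathbf{f}-\bphi\Vert_n^2\leq C(\Err+\beta). \label{eq:res}
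\end{equation}
The indices $j$ at which $W$ has a negative eigenvalue contribute at most $\Vert\bphi-W\bphi\Vert_n^2$ to the sum in~\eqref{eq:main}. For the other indices, $\widetilde\lambda_j/2\leq\ell_j\leq\widetilde\lambda_j$. If $\widetilde\lambda_j>4(1+\lambda)$, then $|\lambda-\ell_j|/(1+\ell_j)\geq1/2$. Otherwise, $1+\ell_j\leq5(1+\lambda)$ and $|\widetilde\lambda_j-\ell_j|\leq2\eps(1+\lambda)^2$. In both cases,
\[
\min\{1,|\widetilde\lambda_j-\lambda|\}\leq C\Big(\frac{|\lambda-\ell_j|}{1+\ell_j}+\eps\Big).
\]
Combining this with~\eqref{eq:onestep} and~\eqref{eq:res}, and taking expectations, proves~\eqref{eq:main}.

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
The hypotheses imply that $\Err\leq n^{-c'}$ for some $c'>0$ and all large $n$, so Appendix~\ref{app:main} applies. We keep its notation. Let $k_n$ be the number of eigenvalues of $L$ that do not exceed $\log^2n$, and let $\mathcal{V}=\operatorname{span}\{\bphi_k:k\leq k_n\}$. By Weyl's law and elliptic regularity, $k_n$ and $\max_{k\leq k_n}\Vert\varphi_k\Vert_\infty$ are at most $(\log n)^C$. In this appendix, $C$ does not depend on $k$.

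\begin{lem}\label{lem:compact}
There is a random variable $\beta'\geq0$ with $\E\beta'\leq(\log n)^C\chi^{1/4}/\eps$ such that on $\Omega$, for all $g\in\R^n$,
\[
\operatorname{dist}_n(Wg,\mathcal{V})^2\leq\frac{C\,\En(g,g)}{\log n}+\beta'\Vert g\Vert_\infty^2.
\]
\end{lem}
\begin{proof}
Take any $G$ from~\eqref{eq:G}, and define
\[
c_k=\E'[G(y)\varphi_k(x)]\in[-1,1],\qquad\Phi(x)=\sum_{k\leq k_n}c_k\varphi_k(x),\qquad\Gamma(y)=\sum_{j\in S}p_j(y)(g_j-G(y))^2.
\]
Let $\overline G(x)$ be the mean of $G(x+\eta(x,\xi))$ over $\xi$. The functions $G-\overline G$ and $\overline G-\Phi$ are orthogonal. We bound the first by Assumption~\ref{as:poincare}. The second involves only eigenvalues above $\log^2n$, so its mean square is at most $\E'\Vert\nabla\overline G\Vert^2/\log^2n$. By Jensen's inequality,
\begin{equation}
\E'(G-\Phi)^2\leq\E'\Big[\Vert\Sigma^{1/2}\nabla G(y)\Vert^2+\frac1{\log^2n}\sum_{\nu=1}^d\langle v_\nu+\partial_{v_\nu}\eta,\nabla G(y)\rangle^2\Big]. \label{eq:poin}
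\end{equation}
For a near pair, on $\Omega_{i,j}$, \eqref{eq:ev1} gives
\[
\Vert\Sigma^{1/2}(y_j-z_i)\Vert^2\leq C(\sigma^2+\eps)\eps\log n\leq\frac{C\eps}{\log n},\qquad\langle v_\nu(x_i)+\eta_{i,\nu},y_j-z_i\rangle^2\leq C\eps\log n.
\]
For a far pair, both left-hand sides are bounded on $\Omega_{i,j}$. Hence, by~\eqref{eq:grad}, \eqref{eq:far}, and the Cauchy--Schwarz inequality, the bracket in~\eqref{eq:poin} at $(x_i,\xi_i)$ is at most $C\Gamma(y_i)/(\eps\log n)+C/n$ on $\Omega_i^S$. By Lemma~\ref{lem:events}, the supremum of the bracket over $(b,g)$ has second moment at most $Cn^4$, and $\Omega_i^S$ fails with probability at most $Cn^{-29}$. Therefore,
\[
\E'(G-\Phi)^2\leq\frac{C\,\E'\Gamma}{\eps\log n}+\beta_1,
\]
where $\beta_1$ does not depend on $(b,g)$ and $\E\beta_1\leq C/n$.

Apply Lemma~\ref{lem:lln} to $\Gamma$ with a constant $B$. Apply it also to $(G-\Phi)^2$ with $B=(\log n)^C$, treating the $c_k$ as additional free parameters. We obtain, for all $(b,g)$,
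\[
\frac1n\sum_{i\notin S}(G(y_i)-\Phi(x_i))^2\leq\frac C{\eps\log n}\cdot\frac1n\sum_{i\notin S}\Gamma(y_i)+\beta_2,\qquad\E\beta_2\leq(\log n)^C\chi^{1/4}/\eps,
\]
where again $\beta_2$ does not depend on $(b,g)$.

Now fix data in $\Omega$ and a vector $g$ with $\Vert g\Vert_\infty=1$, choose $b$ as in Lemma~\ref{lem:sub}, and take $\E_S$. Note that $\Gamma=\sum_jp_jg_j^2-2G^2+G^2\sum_jp_j$. Lemma~\ref{lem:sub}, applied to $1$, $g_j$, and $g_j^2$, allows us to replace $G(y_i)$ by $(Wg)_i$ and $\Gamma(y_i)$ by $\Cov_i(g,g)$. This changes each of the two averages by at most $(\log n)^C\chi^{1/4}$. Restoring the indices in $S$ costs at most $(\log n)^C\theta$. For every $S$, the resulting left-hand side is at least $\operatorname{dist}_n(Wg,\mathcal{V})^2$. The lemma follows from~\eqref{eq:cov} and homogeneity.
\end{proof}

To prove (i), observe that $B_n^2\chi^{1/4}/\eps=n^{-\gamma/16}$, so $B_n^2\beta'\to0$ in probability. If $\widetilde\lambda_j\leq\Lambda$, then $\En(\psi_j,\psi_j)\leq\Lambda$ and $W\psi_j=(1-\mathcal{O}(\eps))\psi_j$. Lemma~\ref{lem:compact} thus shows that $\operatorname{dist}_n(\psi_j,\mathcal{V})\to0$ in probability, uniformly over the indices $j$ in (i).

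The Gram matrix of $\{\bphi_k\}_{k\leq k_n}$ differs from the identity by a matrix whose expected squared Frobenius norm is at most $(\log n)^C/n$. Hence each such $\psi_j$ is within $o_p(1)$ of $\sum_{k\leq k_n}\langle\bphi_k,\psi_j\rangle_n\bphi_k$. Summing~\eqref{eq:main} over $k\leq k_n$ shows that the terms with $|\widetilde\lambda_j-\lambda_k|>1/\log n$ have total squared norm $\mathcal{O}_p((\log n)^C\Err)=o_p(1)$, uniformly in $j$. Since $\Vert\psi_j\Vert_n=1$, some terms remain. For large $n$, they all belong to a single eigenvalue $\lambda$ of $L$, with $|\widetilde\lambda_j-\lambda|\leq1/\log n$. This proves (i).

Under the hypothesis of (ii), every eigenvector with $\widetilde\lambda_j\leq\Lambda$ satisfies, for large $n$,
\[
\Vert\psi_j\Vert_\infty\leq2\Vert W\psi_j\Vert_\infty\leq2\Big(n\max_{i,l}W_{i,l}\Big)^{1/2}\leq B_n,
\]
where we used Jensen's inequality. So (i) applies to all of these eigenvectors. Choose $\Lambda>\lambda_k$ outside the spectrum of $L$, and small disjoint intervals around the eigenvalues $\lambda<\Lambda$. By (i), with probability tending to one, every $\widetilde\lambda_j\leq\Lambda$ lies in one of them. By (i) and orthonormality, the number of $\widetilde\lambda_j$ in the interval around $\lambda$ is at most the multiplicity of $\lambda$. By the first bound in~\eqref{eq:conseq}, it is at least that multiplicity.

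Consequently, $\widetilde\lambda_k$ lies in the interval around $\lambda_k$, and the span of the eigenvectors belonging to this interval has the same dimension as $\mathcal{V}_{\lambda_k}$. By~\eqref{eq:conseq}, the largest principal angle between these two spaces is $\mathcal{O}_p(\Err^{1/2})$, which gives the eigenvector bound in~\eqref{eq:full}. In particular, $\sum_{l:\lambda_l=\lambda_k}\langle\bphi_l,\psi_k\rangle_n^2\to1$ in probability. Summing~\eqref{eq:main} over these $l$ gives the eigenvalue bound.

\section{Proof of Corollary~\ref{cor:ball}}\label{app:ball}
The vector $\xi$ is bounded and centered, and the ball satisfies a Poincar\'e inequality. Both assumptions therefore hold with $\Sigma=C\sigma^2I$, and $\D\leq C\eps^{-m/2}$.

By the Chernoff and union bounds, if $c_0$ is small then with probability tending to one, every $i$ has a set $\mathcal{N}_i$ of at least $cn\eps^{d+m}$ indices $l\neq i$ with $\Vert x_l-x_i\Vert+\Vert\xi_l-\xi_i\Vert\leq\eps$. For these indices, $\Vert y_l-y_i\Vert\leq C\eps$. As the data are bounded, $C^{-1}\leq K_{l,j}/K_{i,j}\leq C$ for all $j\notin\{i,l\}$. All but at most one $l\in\mathcal{N}_i$ satisfy $W_{l,i}\leq1/2$, and for them
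\[
\frac12\leq w_l\sum_{j\notin\{i,l\}}K_{l,j}w_j\leq Cw_l\sum_{j}K_{i,j}w_j=\frac{Cw_l}{w_i}.
\]
Hence $W_{i,j}\leq CW_{l,j}$ for $j\notin\{i,l\}$. Summing over these $l\neq j$, and using the $j$'th column sum, gives $(|\mathcal{N}_i|-2)W_{i,j}\leq C$. Thus $n\max_{i,j}W_{i,j}\leq C\eps^{-d-m}$.

Take $\gamma=1/2$. If $c_0$ is small enough, then for large $n$ the last bound is at most $B_n^2/4$, we have $B_n\geq1$, and the sampling term in~\eqref{eq:R} is at most $\eps$. The corollary follows from Theorem~\ref{thm:converse}(ii).

\section{Proof of Proposition~\ref{prop:fail}}\label{app:fail}
Let $\rho(\vartheta)=2+\cos\vartheta$, and let $\xi'$ be an independent copy of $\xi$. For $s\in\R$ define
\[
h_s(\xi,\xi')=e^{-s^2(\xi-\xi')^2},\qquad D_s(\xi)=\E_{\xi'}h_s(\xi,\xi').
\]
Since $n\sqrt\eps\gg\log n$, Bernstein's inequality and Laplace's method show that for every continuous $F$,
\begin{equation}
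\max_i\Big|\frac{2\sqrt\pi}{n\sqrt\eps}\sum_jK_{i,j}F(\vartheta_j,\xi_j)-\E_{\xi'}\big[h_{\rho(\vartheta_i)}(\xi_i,\xi')F(\vartheta_i,\xi')\big]\Big|\overset{p}{\longrightarrow}0. \label{eq:local}
\end{equation}
Each matrix $T$ has a positive left eigenvector $\mathbf{u}$ with eigenvalue $1$. In case (a), $u_i=D_{i,i}^{1/2}$. In cases (b) and (c), $\mathbf{u}$ is the vector of row sums before the final normalization. Applying~\eqref{eq:local} finitely many times, we find that after a deterministic rescaling, $u_i=U_{\rho(\vartheta_i)}(\xi_i)+o_p(1)$ uniformly in $i$. Here $U_s$ is obtained by performing the same operations on the kernel $h_s$, with expectations in place of sums. The function $\mu(s)=\E U_s(\xi)$ is real-analytic and satisfies $\mu(0)=1$. We claim that it is not constant.

In case (a), $\mu(s)=\E D_s^{1/2}<1$ for $s\neq0$. In case (b),
\[
\mu(s)=\E\frac{h_s(\xi,\xi')}{D_s(\xi)^\alpha D_s(\xi')^\alpha}\longrightarrow(1/3)^{2-2\alpha}+(2/3)^{2-2\alpha}\qquad\text{as }s\to\infty.
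\]
This limit differs from $1$ unless $\alpha=1/2$, which is an instance of case (c).

For case (c), let $h$ be a positive symmetric kernel whose degree $\Delta(\xi)=\E_{\xi'}h(\xi,\xi')$ is not constant, and let $h^+=h/\sqrt{\Delta(\xi)\Delta(\xi')}$. The arithmetic-geometric mean inequality gives $\E h^+<1$. Moreover, $h^+$ has the positive eigenfunction $\sqrt\Delta$ with eigenvalue $1$. If the degree of $h^+$ were constant, the constant function would be an eigenfunction with eigenvalue $\E h^+<1$. It would then be orthogonal to $\sqrt\Delta$, which is impossible. So the degree of $h^+$ is not constant either. Since $D_s(2)\neq D_s(-1)$ for $s\neq0$, induction gives $\mu(s)<1$ after any positive number of symmetric normalizations. This proves the claim.

By analyticity, $\mu\circ\rho$ is not constant on the circle. Hence there exists $k$ with $\lambda_k>0$ and $c_*:=\E[\mu(\rho(\vartheta))\varphi_k(x)]\neq0$. For every $l\geq0$,
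\[
\Vert\mathbf{u}\Vert_n\Vert T^l\bphi_k-e^{-\lambda_kt}\bphi_k\Vert_n\geq|\langle\mathbf{u},T^l\bphi_k-e^{-\lambda_kt}\bphi_k\rangle_n|=(1-e^{-\lambda_kt})|\langle\mathbf{u},\bphi_k\rangle_n|.
\]
The right-hand side does not depend on $l$ and converges in probability to $(1-e^{-\lambda_kt})|c_*|>0$. Since $\Vert\mathbf{u}\Vert_n$ converges in probability to a finite limit, the proposition follows.

\end{appendices}

\end{document}
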